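# Competition with Unrestricted Dynamic Spectrum Leasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Huang and Shou solved a leasing and pricing game between two secondary operators under a joint cap on leased bandwidth. They found that competition destroys at most 25% of the coordinated profit. We remove the cap and allow random prices and leases. For any number of operators, with the Shannon rate or its high SNR approximation, we find the exact cost condition under which the market-clearing outcome is an equilibrium, and show that it is then the only outcome. Our main results concern two operators in the high SNR model. When their costs sum to less than one, no equilibrium of the capped game survives. An equilibrium with deterministic leases exists if the costs are equal and at least 0.02, but not if both are sufficiently small. The profit loss can exceed 1/3. For all positive costs, however, the expected loss is at most 1/2 with deterministic leases and at most 3/5 in every equilibrium. The users' expected total payoff never falls below its coordinated level.

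## I. Introduction

Dynamic leasing lets a secondary operator rent idle spectrum and resell it to users. Operators that serve the same users compete twice: first in bandwidth and then in price.

Duan, Huang and Shou [1] modeled this as a three-stage game. Their main theorem gives the equilibrium leases of two operators with unit costs $C_1,C_2$ when the signal-to-noise ratio (SNR) is high. It assumes that the total lease is at most $Ge^{-2}$, where $G$ aggregates the users' wireless characteristics, because pure pricing equilibria cease to exist just above that level. For $C_1+C_2<1$ the cap binds and produces a continuum of equilibria. The worst-case loss of 25% comes from this continuum.

Nothing in the market enforces the cap. We therefore ask *what the equilibria are, and how much profit competition destroys, when each operator may lease any amount.* Our results are as follows.

- *Exact cost threshold.* For any number of operators and either rate model, we determine when the market-clearing outcome is an equilibrium. It is then unique, even among random strategies (Theorem 2).
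- *Equilibria at low costs.* For the high SNR duopoly with $C_1+C_2<1$, equilibria exist but none of those in [1] remains. Deterministic equilibrium leases must be unequal. They exist for equal costs of at least 0.02, and fail to exist for sufficiently small costs (Theorem 3).
- *Profit loss.* For the high SNR duopoly, the loss can exceed 1/3. At all positive costs it is at most 1/2 with deterministic leases and at most 3/5 in every equilibrium (Theorem 4).
- *Users' payoffs.* In every equilibrium of that duopoly, the users' expected total payoff is at least its coordinated level (Theorem 5).

Section II gives the model and Section III carries out the backward induction. Section IV summarizes the equilibria, Section V compares them with coordination, and Section VI lists what remains open. Proofs are in the Appendix.

### A. Related Work

Joint leasing and pricing of spectrum was studied in [1], [2]. Economically, the model is the capacity-then-price game of Kreps and Scheinkman [3] with proportional rationing.

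For this rationing rule, mixed pricing equilibria were analyzed by Beckmann [4], Davidson and Deneckere [5], and Allen and Hellwig [6]. Theorem 1 is a version of their results for our demand curve, and we prove it for completeness. Davidson and Deneckere also showed that the Cournot outcome can fail when capacity is cheap, and computed asymmetric equilibria numerically for linear demand. Madden [7] and Lepore [8] gave sufficient conditions for the Cournot outcome to survive. Lepore allows unequal costs, and his result is the closest to Theorem 2. Our main contribution is Theorems 3–5, which cover the costs at which the Cournot outcome fails.

We borrow several ideas. The averaging argument for Theorem 2 resembles that for socially concave games [9]. We differentiate a saddle value as in [10], and use the ordinal potential of Monderer and Shapley [11]. The benefit of staying small against a large rival is the "judo" effect of [12]. Replacing costs by marginal revenues is a standard step in Cournot loss bounds [13].

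## II. Network Model

There are $N\ge2$ operators with unit leasing costs $0<C_1\le\dots\le C_N$. User $k$ has wireless characteristic $g_k>0$, and $G=\sum_kg_k$. With bandwidth $z$, its rate is $z\ln(1+g_k/z)$ in the *general SNR model* and $z\ln(g_k/z)$ in the *high SNR model*. Its payoff is its rate minus its payment.

In Stage I the operators simultaneously choose leases $B_i\ge0$, with total $B$. In Stage II they observe the leases and simultaneously choose nonnegative prices. In Stage III the users buy. Operator $i$'s profit is its expected revenue $r_i$ minus $C_iB_i$.

An *equilibrium* is a subgame perfect equilibrium, with independent randomization allowed in both stages. It has *deterministic leases* if nobody randomizes in Stage I.

## III. Backward Induction of the Three-Stage Game

### A. Spectrum Allocation in Stage III

At price $p$, user $k$ demands the fraction $g_k/G$ of a market demand $D(p)$ [1]. Let $P$ be the inverse demand and $R(p)=pD(p)$. In the high SNR model we measure bandwidth and payoffs in units of $Ge^{-2}$, so that
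$$D(p)=e^{1-p},\qquad P(B)=1-\ln B. \tag{1}$$
In the general SNR model we use units of $G$, so that
$$P(B)=\ln\Big(1+\frac1B\Big)-\frac1{1+B},\quad P'=\frac{-1}{B(1+B)^2},\quad (BP)''=\frac{B-1}{B(1+B)^3}. \tag{2}$$

In both models $P$ is decreasing and convex. The function $BP(B)$ is strictly concave up to its maximizer $B^\circ$ and decreases afterwards. Put $p^\circ=P(B^\circ)$. Then $B^\circ=p^\circ=1$ in (1), while $B^\circ\approx0.462$ and $p^\circ\approx0.468$ in (2). Define $\hat R(B)=BP(B)$ for $B\le B^\circ$ and $\hat R(B)=B^\circ p^\circ$ otherwise. This function is concave and nondecreasing.

We keep the allocation rule of [1], which treats the user population as divisible. At price $p$, operator $i$ can serve the fraction $B_i/D(p)$ of the population, weighted by $g_k$. Users try the operators in increasing order of price. Tied operators split the remaining users equally and pass any overflow to one another.

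### B. Operators' Pricing Competition in Stage II

**Proposition 1.** *In either model, every lease profile has a pricing equilibrium, and every pricing equilibrium satisfies*
$$r_i\ge B_iP(B),\qquad \sum_ir_i\le\hat R(B). \tag{3}$$
*If $B\le B^\circ$, every operator with a positive lease charges $P(B)$ and sells out.*

Now consider the high SNR duopoly with leases $x\ge y$. Call $\{x+y>1,\ 0<y<e\}$ the *mixing region*. Define
$$u(p)=\min\{1,xe^{p-1}\},\quad v(p)=\min\{1,ye^{p-1}\},\quad w=u+v-1,$$
$$\omega=1/R-1,\qquad h=-\omega'=e^{p-1}(1-p)/p^2 .$$
Let $p_0=\max\{0,1-\ln(x+y)\}$, so that $w>0$ above $p_0$. Let $\Phi$ solve
$$-w\Phi'=h+u'\Phi\ \text{ on }(p_0,1],\qquad\Phi(1)=0. \tag{4}$$

**Theorem 1.** *In the mixing region of the high SNR duopoly, the pricing equilibrium is unique. Both prices have support $[a,1]$, where $a$ is the unique root in $(p_0,1)$ of*
$$R(a)u(a)\Phi(a)=1. \tag{5}$$
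*The larger operator earns revenue $V=a\min\{x,D(a)\}$ and the smaller earns $W=ay$. If $y\ge e$, both revenues are zero. The revenues are continuous over all lease pairs.*

### C. Operators' Leasing Strategies in Stage I

The costs enter the threshold through $\Lambda=\sum_i(1-C_i/p^\circ)^+$.

**Theorem 2.** *Consider any $N\ge2$ and either model.*

- *High Costs Regime ($\Lambda\le1$): an equilibrium exists, and all equilibria have the same outcome. The price is $P(B^*)$, and the leases are the unique solution of*
$$B_i^*=\frac{(P(B^*)-C_i)^+}{|P'(B^*)|},\qquad B^*=\sum_iB_i^*\in(0,B^\circ]. \tag{6}$$
- *Low Costs Regime ($\Lambda>1$): every equilibrium has $\mathbb E B>B^\circ$.*

For the high SNR duopoly, the Low Costs Regime is $C_1+C_2<1$. The equilibria of [1] have $B=1$ there, so none survives. The next theorem describes what replaces them.

**Theorem 3.** *Consider the high SNR duopoly with $C_1+C_2<1$.*

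1. *An equilibrium exists. In every equilibrium, the leases lie in the mixing region with positive probability.*
2. *Deterministic equilibrium leases lie in the mixing region and satisfy $y<x<D(a)$. Operator $i$'s profit is $B_i(a-C_i)$, and*
$$C_1+C_2<a<\tfrac12(1+C_1+C_2).$$
3. *If $C_1=C_2\ge0.02$, an equilibrium with deterministic leases exists.*
4. *There is $\varepsilon>0$ such that no equilibrium has deterministic leases when $C_1,C_2<\varepsilon$. The same is true for each fixed $C_2\in[1/2,1)$ and all sufficiently small $C_1$.*

The reason for part 4 is as follows. When spectrum is almost free, the larger operator expands until it can just serve the whole market at the lowest price $a$. At exactly that point the smaller operator's profit has a convex kink in its own lease, so that lease cannot be optimal.

## IV. Equilibrium Summary

The table compares the two games for the high SNR duopoly.

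| | Capped game [1] | Unrestricted game |
|---|---|---|
| Outcome for $C_1+C_2\ge1$ | Unique among pure strategies | The same, unique among all strategies |
| Leases for $C_1+C_2<1$ | Continuum with $B=1$ | $\mathbb EB>1$, and necessarily random for some costs |
| Prices for $C_1+C_2<1$ | Both equal to 1 | Random with positive probability |
| Worst loss, deterministic leases | $1/4$ | In $(1/3,\,1/2]$ |
| Worst loss, all equilibria | Not considered | In $(1/3,\,3/5]$ |

**Observation 1.** Identical operators with cost below 1/2 never choose equal deterministic leases. In particular, the equal-investment focal point of [1] depends on the cap.

**Observation 2.** In the mixing region the two prices differ almost surely, so users of different operators receive different SNRs.

## V. Impact of Operator Competition

This section concerns the high SNR duopoly with arbitrary positive costs. Coordinated operators lease $e^{-C_1}$ and charge $1+C_1$. Their total profit $T^{co}_\pi$ and the users' total payoff both equal $e^{-C_1}$ [1]. Let $T_\pi$ be the expected total profit in an equilibrium.

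### A. Impact on the Operators' Profits

**Theorem 4.** *In the high SNR duopoly:*

1. *Every equilibrium has $T_\pi\ge\frac25T_\pi^{co}$.*
2. *Every equilibrium with deterministic leases has $T_\pi\ge\frac12T_\pi^{co}$.*
3. *For $C_1=C_2=0.02$, some equilibrium with deterministic leases has $T_\pi<\frac23T_\pi^{co}$.*

### B. Impact on the Users' Payoffs

**Theorem 5.** *In every equilibrium of the high SNR duopoly, the users' expected total payoff is at least its coordinated value $e^{-C_1}$.*

## VI. Conclusion and Future Work

For the high SNR duopoly, the cap in [1] leaves the outcome unchanged exactly when $C_1+C_2\ge1$. Below that line, removing it brings random prices, sometimes random leases, and losses that can exceed 25%. The operators still keep a constant fraction of the coordinated profit in every equilibrium.

We have not determined the exact worst-case losses. We also leave open the existence of deterministic leases at low costs not covered by parts 3 and 4 of Theorem 3. For more operators or general SNR, our only result in the Low Costs Regime is Theorem 2.

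## Appendix

### A. Proof of Proposition 1

Ignore operators with no bandwidth. If $P(B)>0$, an operator charging $P(B)$ sells out, because each cheaper or tied rival $j$ serves at most the fraction $B_j/B$. This gives the first bound.

Suppose the operators with positive prices $p_i$ serve fractions $f_i$. Since $\sum f_i\le1$ and $\hat R(0)=0$,
$$\sum f_iR(p_i)\le\sum f_i\hat R(D(p_i))\le\hat R\Big(\sum f_iD(p_i)\Big)\le\hat R(B).$$
For $B\le B^\circ$ the two bounds force equality throughout. Hence everyone sells out and $D(p_i)=B$.

For existence we use [14, Prop. 5.1 and Cor. 5.2]. A game with compact metric strategy sets and bounded measurable payoffs has a mixed equilibrium if the sum of payoffs is upper semicontinuous and the mixed extension is payoff secure. Payoff security means that, at every profile, each player can guarantee almost its current payoff against all nearby strategies of the others.

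Restrict prices to $[0,\max\{p^\circ,P(\min_iB_i)\}]$. Against such prices, a higher price earns no more than the right endpoint does. Total revenue is continuous, since the total sales of tied operators do not depend on their order. A small price cut loses little, so each operator has an almost optimal price that is zero or is not an atom of any rival. Its expected revenue at that price is weakly continuous in the rivals' strategies. This gives payoff security. ∎

### B. Proof of Theorem 1

Let $p$ and $q$ be the prices of the larger and smaller operator. For $p,q\ge p_0$, the larger earns
$$r(p,q)=\begin{cases}R(p)u(p),&p<q,\\ R(p)(1-v(q)),&p>q.\end{cases} \tag{7}$$
The smaller operator's revenue is symmetric.

*1) Supports.* The larger operator secures positive revenue with any $p>0$ such that $v(p)<1$. Its equilibrium prices are therefore bounded away from zero, and the smaller secures positive revenue by undercutting. So both supports are compact subsets of $(0,\infty)$. By (3) they lie in $[p_0,\infty)$. There is no common atom above $p_0$, since $w>0$ makes undercutting profitable.

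Let $\bar p$ be the highest point of the two supports. Some operator has $\bar p$ in its support and faces no atom there. Say it is the larger; the other case is symmetric. Its revenue is $R(\bar p)\mathbb E[1-v(q)]$, while price 1 earns at least $\mathbb E[1-v(q)]$. Hence $\bar p=1$.

On a subinterval of $(p_0,1)$ where the rival puts no mass, an operator's revenue is strictly increasing wherever it is positive. An atom in $(p_0,1)$ would make the rival avoid prices just above it, and its owner would then raise its price. So there are no such atoms. Each revenue is therefore continuous on $[p_0,1)$, since $w(p_0)=0$ when $p_0>0$.

Let $a$ be the lowest point of the supports. A gap of one support in $(a,1)$ is a gap of both. An operator with the lower end of a maximal common gap in its support would gain by moving up. Hence both supports are $[a,1]$.

*2) Indifference.* Let $S$ and $L$ be the survival functions of $q$ and $p$. Indifference gives $u(p)S(p)+\mathbb E[1-v(q);q<p]=V/R(p)$ and its counterpart. Differentiating these as identities of measures shows that $S,L$ are locally absolutely continuous on $(a,1)$, with
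$$-wS'=Vh+u'S,\qquad -wL'=Wh+v'L. \tag{8}$$
If $p_0>0$, then $h/w$ is not integrable at $p_0$. Thus $a>p_0$ in all cases, and $S(a)=L(a)=1$. Put
$$s=u(a),\quad t=v(a),\quad\rho=t/s,\quad b=\max\{a,\min\{1,1-\ln x\}\}.$$
Then $V=R(a)s$ and $W=\rho V$.

On $[a,b]$ we have $v=\rho u$, so
$$-w(L-S)'=\rho u'(L-S)-(1-\rho)(Vh+u'S).$$
Hence $L\ge S$ there. If $b<1$, then on $[b,1)$ the function $vL-W\omega$ is constant and $S-V\omega$ is nonincreasing. Since $v(b)=\rho$, that constant is at least $\rho S(1^-)$.

In either case, $S\ge0$ implies $L\ge0$, and $S(1^-)>0$ implies $L(1^-)>0$. There is no common atom at 1, so $S(1^-)=0$. Therefore $S=V\Phi$, which gives (5).

*3) The root.* Let $f=Ru\Phi$, so $f(1)=0$. As $p\downarrow p_0$, we have $f\to\infty$ if $p_0>0$, and $\liminf f\ge u(0)/w(0)>1$ if $p_0=0$. Thus a root exists. Where $v=1$ we have $f=1-R<1$, so every root has $v<1$. At a root, the one-sided derivatives of $f$ are
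$$-R(h+u'\Phi)(1-v)/w<0.$$
Hence the root is unique and continuous in $(x,y)$. Also $t<1$, so $W=ay$.

Conversely, with this $a$, step 2 shows that (8) defines two distributions, with mass $L(1^-)$ placed at 1. Each operator is indifferent on $[a,1)$, and the larger also at 1. Prices below $a$ earn less. Prices of 1 or more earn at most the left limit at 1. So this is an equilibrium.

*4) Boundaries.* Let $y\ge e$. If one revenue were positive, both would be, and the formula at $\bar p$ in step 1 would give zero. So both are zero. Continuity at $y=e$ follows from $a<1-\ln y$. Continuity on $x+y\le1$ follows from (3). Continuity at $y=0$, $x>1$ follows from $1-y\le V\le1$, where the lower bound comes from charging 1. ∎

### C. Proof of Theorem 2

System (6) is equivalent to $f(B^*)=1$, where $f(B)=\sum_i(P(B)-C_i)^+/(B|P'(B)|)$. We have $f(0^+)=\infty$ and $f(B^\circ)=\Lambda$. Each positive summand strictly decreases on $(0,B^\circ]$. This is clear for (1). For (2), its derivative is $-1/B+2(1+B)(P-C_i)$, which is negative because $2(1+B)BP<2(1.47)(0.22)<1$. So (6) is solvable exactly when $\Lambda\le1$, and the solution is unique.

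*Existence.* Let $\Lambda\le1$ and choose any pricing equilibrium in each subgame. Suppose operator $i$ deviates to $z$, while its rivals lease $k=B^*-B_i^*$ in total. By (3), its profit is at most
$$\hat R(z+k)-kP(z+k)-C_iz.$$
This function is concave in $z$. At $z=B_i^*$ it equals the prescribed profit and, by (6), satisfies the first-order condition. So no deviation is profitable.

*Uniqueness.* Take any equilibrium, with mean leases $\bar B_i$, mean total $\bar B$, and profits $\pi_i\ge0$. The means are finite because revenue is bounded. By (3) and Jensen's inequality,
$$\pi_i\ge z\big(P(z+\bar B-\bar B_i)-C_i\big)\quad\text{for all }z\ge0, \tag{9}$$
$$\sum\pi_i\le\mathbb E\hat R(B)-\sum C_i\bar B_i\le\hat R(\bar B)-\sum C_i\bar B_i. \tag{10}$$
In particular $\bar B>0$.

Suppose $\bar B\le B^\circ$. Taking $z=\bar B_i$ and summing forces equality in (9) and (10). So each $\bar B_i$ maximizes the right side of (9), and the means solve (6). This requires $\Lambda\le1$. Equality in (10) makes $B$ constant, and independence then makes each $B_i$ constant.

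Suppose instead that $\bar B=B^\circ+\delta$ with $\delta>0$. By (9) and $\pi_i\ge0$, we have $\pi_i\ge(\bar B_i-\delta)(p^\circ-C_i)^+$. Hence
$$\sum\pi_i\ge\hat R(\bar B)-\sum C_i\bar B_i+\delta p^\circ(1-\Lambda),$$
and (10) gives $\Lambda\ge1$. If $\Lambda=1$, equality holds throughout. For each $i$ with $C_i<p^\circ$, the choice $z=\bar B_i-\delta$ then maximizes (9), so $\bar B_i-\delta=B^\circ(1-C_i/p^\circ)$. There are at least two such operators, because costs are positive. Summing gives $\bar B\ge B^\circ+2\delta$, a contradiction. So $\Lambda>1$. ∎

### D. The Operators' Marginal Revenues

The remaining appendices concern the high SNR duopoly. In the mixing region, keep the notation of Appendix B and put
$$A=D(a),\quad w_0=s+t-1,\quad c=\min\{1,1-\ln y\},\quad\kappa=\frac V{1-t},\quad d=1-\kappa.$$
Let $\phi(p)=\exp(-\int_a^pv'/w)$. Let $\nu$ be the probability measure with density $-\phi'$ on $[a,1)$ and mass $\phi(1)$ at 1. Define
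$$I=\int_a^bS\,d\nu,\quad J=\int_a^buS\,d\nu,\quad X=V\!\int h\,d\nu>0,\quad\tau=\phi(c)S(c).$$

Let $\bar a(y)$ be the root of (5) for $x=e$, and put $\bar A(y)=D(\bar a(y))\in(1,e)$. Equation (5) involves $u$ only on $[a,1]$. By uniqueness of its root, $x\ge A$ holds exactly when $x\ge\bar A(y)$, and then $a=\bar a(y)$. Thus $J>0$ exactly when $x<\bar A(y)$.

**Lemma 1.** *In the mixing region, the marginal revenues of the larger and smaller operator in their own leases are*
$$m_L=\frac{\kappa J}x,\qquad m_S=\begin{cases}a-\kappa(X+J)/x=\kappa(1-t-X-J)/x,&x<\bar A(y),\\ a-\kappa X/(A(1-a)),&x>\bar A(y).\end{cases} \tag{11}$$
*At $x=y$, each operator's right derivative strictly exceeds its left derivative. At $x=\bar A(y)$, the same holds for the smaller operator.*

*Proof.* For $q\in[a,1)$,
$$\int_a^qu\,d\nu+(1-v(q))\phi(q)=1-t, \tag{12}$$
because the left side has derivative zero. That side equals $\int r(p,q)R(p)^{-1}d\nu(p)$. For $q\in(p_0,a)$, this integral is $1-v(q)\ge1-t$. Averaging (12) over the equilibrium law $F$ of $q$ gives $V\int d\nu/R=1-t$. Therefore $\mu=\kappa\nu/R$ is a probability measure, $\kappa\le1$, and
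$$\int\omega\,d\nu=d/\kappa. \tag{13}$$

So $\mu$ earns at least $V$ against every $q\in(p_0,1)$, and no price earns more than $V$ against $F$. Marking a nearby lease pair by tildes, we obtain
$$\iint(\tilde r-r)\,d\mu\,d\tilde F\le\tilde V-V\le\iint(\tilde r-r)\,d\tilde\mu\,dF.$$
The explicit densities show that $\mu$ and $F$ vary continuously in total variation. The kernel (7) is Lipschitz in $(x,y)$, and differentiable outside a $\mu\times F$ null set. Hence $V$ is differentiable, and by (8),
$$xV_x=\kappa J,\qquad -yV_y=\kappa\int\phi v'\,dF=\kappa(X+J).$$

For $x\le\bar A(y)$ we have $a=V/x$, and for $x\ge\bar A(y)$ we have $R(a)=V$. Since $R'(a)=A(1-a)$, this gives (11). It also shows that $\bar a$ strictly decreases.

At $x=\bar A(y)$, the smaller operator's right derivative is $a-\kappa X/A$ and its left derivative is $a-\kappa X/(A(1-a))$. At $x=y$ we have $u>1/2$, so $2J>I$. Then (14) and (15) below give $2J+X>t-\tau\ge t-w_0=1-t$, which says $m_L>m_S$. ∎

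**Lemma 2.** *In the mixing region,*
$$t=X+I+\tau,\qquad sI\le J\le I\le1-s, \tag{14}$$
$$\tau\le w_0t^{5.5},\qquad\tau\le w_0t^{e-1}a/c, \tag{15}$$
$$X\ge5.5\int_a^bwS\,d\nu\ge5.5w_0I, \tag{16}$$
$$X\ge5.5(1-t)d,\qquad X\ge es\,d^2/\kappa+2(e-1)(1-t)d. \tag{17}$$
*Moreover, $X+J<1-t$ implies $t\le0.58$.*

*Proof.* The function $\chi=h/\omega=(1-p)/(p(1-R))$ satisfies
$$\chi\ge5.5,\qquad\chi\ge e\omega+2(e-1)\ge1/p+e-1\quad\text{on }(0,1). \tag{18}$$
For the first bound, put $z=1-p$ and expand:
$$\frac1\chi=\frac z2-\frac{z^2}6-\frac{5z^3}{24}-\frac{11z^4}{120}-\frac{19z^5}{720}-\cdots.$$
All omitted coefficients are negative. The displayed polynomial has second derivative at most $-1/3$. At $z=0.58$ its value is below 0.1812 and its slope lies in $(0,0.01)$. Its maximum is therefore below $0.18135<2/11$. The second bound rearranges to $e^p-1-p\le(e-2)p^2e^{1-p}$, which follows from $e^p-1-p\le(e-2)p^2$. The third is $e^p\ge1+p$.

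By (8), on $(a,c)$ we have $(v\phi S)'=(Vh+S\mathbf 1_{p<b})\phi'$. Integrating gives $t=X+I+\tau$.

Next let $U=w\phi S$. Then $U'=-Vh\phi$, $U(a)=w_0$, $U(c)=\tau$ and $U(1)=0$. Since $v\ge w$,
$$X=\int_a^c(-U')\frac vw\,dp\ge w_0-\tau.$$
This is $I\le1-s$. The bounds on $J$ follow from $s\le u\le1$.

Since $\phi$ is nonincreasing, $U=V\int_p^1h\phi\le V\phi\omega$. Hence $-U'/U\ge\chi$. If $c=1$ then $\tau=0$. Otherwise $c-a=\ln(1/t)$, and integrating (18) gives (15). The same bound says $wS\le V\omega$, which gives (16).

The first part of (17) follows from (13) and (18). By (12), $\nu([a,1))\le(1-t)/s$. Cauchy–Schwarz gives $\int\omega^2d\nu\ge(d/\kappa)^2s/(1-t)$. Integrating $h\ge e\omega^2+2(e-1)\omega$ proves the second part.

Finally let $t>0.58$. By (14)–(16),
$$t-X-J\le\tau+(1-s)I\le w_0t^{5.5}+\frac{t(t-w_0)}{1+5.5w_0}.$$
We show that this is at most $2t-1$. The right side is convex in $w_0\in[2t-1,t]$, so it suffices to check the endpoints. At $w_0=t$ we use
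$$t^{6.5}<2t-1\quad\text{on }[0.51,1), \tag{19}$$
which follows from convexity and the values at 0.51 and 1. At $w_0=2t-1$ we need
$$\frac t{11t-4.5}\le(2t-1)\frac{1-t^{5.5}}{1-t}.$$
The left side decreases and the right side increases. At $t=0.58$ they are below 0.31 and above 0.36, respectively. ∎

We record three further facts.

**(F1) A very large rival.** For $x=e$ and $y\le1$, equation (5) reads
$$y=Y(a):=e^{1-a}(1-a+a\ln a).$$
The function $1-a+(a+0.298)\ln a$ first decreases and then increases on $[0.25,1]$, and is nonpositive at both ends. Hence
$$-Y'/Y\ge1+1/0.298>1/0.23\quad\text{on }[0.25,1). \tag{20}$$
Since $0.85<Y(0.25)<1$, the function $Y$ inverts $\bar a$ on this interval.

**(F2) Small leases are profitable.** A small lease $z$ earns revenue $z(1-o(1))$ or more, uniformly in the rival's lease $k$. For $k\le1$ this follows from (3). For $k>1$ it follows from $R(a)\ge V\ge1-z$. So an operator with cost below 1 has positive equilibrium profit.

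**(F3) Equilibrium leases are below $e$.** By (11), revenue is Lipschitz in the operator's own lease on compact subsets of $(0,e]$, uniformly in $k$. One-sided derivatives therefore commute with expectations. Revenue is constant for own leases of at least $e$. Its left derivative at $e$ is zero for $k<e$ and nonpositive for $k\ge e$. Since costs are positive, every best response is below $e$.

### E. Proof of Theorem 3

*Part 1.* A game with compact metric strategy sets and continuous payoffs has a mixed equilibrium [15]. Apply this to leases in $[0,e]$. By (F3), larger leases are not profitable deviations. Equilibrium leases lie in $(0,e)$ by (F2) and (F3), and $B>1$ with positive probability by Theorem 2.

*Part 2.* The leases lie in the mixing region by part 1, and the kink in Lemma 1 excludes $x=y$. Let $C_L,C_S$ be the costs of the larger and smaller operator. Then $m_L=C_L>0$, so $x<\bar A(y)$. Hence $x<A$ and $V=ax$. Also $m_S=C_S$. Adding the two conditions gives
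$$a-C_1-C_2=\frac{\kappa X}x=a\int\Big(\frac1p-1\Big)d\mu\in(0,1-a).$$

*Part 3.* Let $C\in[0.02,1/2)$ be the common cost. Consider an auxiliary game in which both operators receive, per leased unit, the larger operator's revenue per leased unit $\alpha(B_1,B_2)$. Its payoffs are the true ones except when an operator leases $z>0$ against a lease $k>\bar A(z)$.

The continuous function $B_1B_2(\alpha-C)$ has a positive maximum on $[0,e]^2$. A maximizer $(x,y)$ with $x\ge y$ is an equilibrium of the auxiliary game, and $0<y<e$. If $x+y\le1$, then (3) and the two first-order conditions give $1-2\ln(x+y)\le2C<1$, which is impossible. As in part 2, we obtain $y<x<\bar A(y)$ and $m_L=m_S=C$. With $\epsilon=C/a$, this says
$$J=\epsilon(1-t),\qquad X=(1-2\epsilon)(1-t). \tag{21}$$
So $\epsilon<1/2$, and Lemma 2 gives
$$t\le0.58,\qquad\kappa\ge\frac{9+4\epsilon}{11},\qquad 2t\le1-\Big(2-\frac1s\Big)J+\tau. \tag{22}$$
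Since $s>1/2$ and $\tau\le t^{6.5}$, (19) yields $t<0.51$. Thus $\tau<0.013$ and $V>0.4$.

We claim that $a\ge0.205$. Otherwise $R(a)<0.454$, so $s=V/R(a)>0.88$. Also $\epsilon>0.0975$ and $J>0.047$. Then (22) gives $t<0.49$ and $\kappa>0.853$, so $V>0.435$. But $s\le1-J<0.953$, so $R(a)=V/s>0.456$, a contradiction.

Next,
$$1-\ln x=a-\ln s\ge a+J\ge a+0.49C/a\ge C+0.23. \tag{23}$$
For $a\ge0.49$, the last step follows from $C<a/2$. For $0.205\le a<0.49$, it follows from $a+C(0.49/a-1)\ge a+0.0098/a-0.02>0.23$.

It remains to exclude a deviation $z$ against $k\in\{x,y\}$ with $k>\bar A(z)$. Put $a_k=1-\ln k$. By (23), $\bar a(z)>a_k\ge C+0.23\ge0.25$. By (20), the function $Y(a')(a'-C)$ decreases for $a'\ge a_k$. The deviation therefore earns at most $Y(a_k)(a_k-C)$. This is the auxiliary profit of the lease $Y(a_k)$, so it does not exceed the equilibrium profit.

*Part 4.* By (14) and (16),
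$$(1+\rho)J=I+\int_a^bwS\,d\nu\le t.$$
For deterministic equilibrium leases, this gives $C_L=m_L\le\rho/((1+\rho)A)<1/2$. So an operator with cost at least 1/2 is the smaller one.

If either assertion failed, there would thus be a sequence of equilibria with deterministic leases in which $C_L\to0$ and $C_S$ stays bounded away from 1. Pass to a convergent subsequence. By continuity, the limit $(x,y)$ is an equilibrium at the limit costs. It has $0<y<e$ by (F2), and $x+y\ge1$ and $x\le\bar A(y)$ by the proof of part 2.

The larger operator now has zero cost, and its revenue strictly increases up to $\bar A(y)$. So $x=\bar A(y)$. By the kink in Lemma 1, $y$ is not a best response. This is a contradiction. ∎

### F. Proof of Theorem 4

Parts 1 and 2 rest on the following inequality, which does not involve the costs.

**Lemma 3.** *In the mixing region, let $\beta=1-t+\rho X-(1-\rho)J$. Then $\kappa\beta\ge2/5$. If $X+J<1-t$, then $\kappa\beta\ge1/2$.*

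*Proof. Case $t\le0.58$.* Put $\theta=1/(1+\rho)=1-t/(1+w_0)$ and $\xi=X/(1-t)$. By (14) and (16),
$$J=\theta\Big(I+\int_a^bwS\,d\nu\Big)\le\theta\Big(t-\frac9{11}X\Big).$$
Hence
$$\beta\ge1-2\theta t+\Big(\rho+\frac9{11}\cdot\frac{1-\rho}{1+\rho}\Big)X\ge1-2\theta t+0.74X,$$
since the bracket is at least $2\sqrt{18/11}-20/11$. By the arithmetic–geometric mean inequality,
$$\frac{2\theta t-1/2}t\le2-\frac2{\sqrt{1+w_0}}=\frac{2w_0}{1+w_0+\sqrt{1+w_0}}. \tag{24}$$
The right side is at most $0.475X/t$, for the following reasons.

- If $w_0\ge0.4$, it is at most $0.775w_0$. Meanwhile $X\ge w_0-\tau\ge0.949w_0$, so $0.475X/t\ge0.777w_0$.
- If $w_0\le0.4$, then $\tau/t\le0.035$. By (14) and (16), $X\ge(t-\tau)\,5.5w_0/(1+5.5w_0)$, so $0.475X/t\ge2.52w_0/(1+5.5w_0)$. It suffices that $1.26(1+w_0+\sqrt{1+w_0})-1-5.5w_0\ge0$. This expression decreases in $w_0$ and is positive at 0.4.

Thus $\beta\ge\frac12+0.265X\ge\frac12+\frac\xi9$. Also $\kappa\ge1-\frac2{11}\xi$ by (17). Therefore
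$$\kappa\beta\ge\frac12+\frac2{99}\xi(1-\xi).$$
Since $\xi\le t/(1-t)<1.39$, this exceeds 2/5. If $X+J<1-t$, then Lemma 2 puts us in the present case, with $\xi<1$. This proves the second assertion.

*Case $t>0.58$.* By (14),
$$\beta\ge1-t+\rho t-I-\rho\tau\ge s-t+t^2/s-\rho\tau\ge t-\rho\tau.$$
Since $\rho w_0\le t^2$, (15) gives $\beta\ge t-t^{7.5}$.

For $t\ge0.82$ we use a different bound. Here $R(a)\le(1-t)/t<0.22$, so $a<0.1$ and $A>2.45$. Then $a=V/(sA)\le(1-t)/2$, while $c-a=\ln(1/t)\ge1-t$. Thus $a/c\le1/3$, and (15) gives $\beta\ge t-t^{e+1}/3$. Both lower bounds on $\beta$ are concave in $t$.

Also, $J\le t-X$ and $X\le t$ give $\beta-X/s\ge(1-t)(1-\rho)\ge0$. So by (17),
$$\kappa\beta\ge ed^2+3.4(1-t)d(1-d). \tag{25}$$
The right side increases in $d$. In each row below, use $\kappa\beta\ge(1-d_0)\beta$ if $d\le d_0$, and use (25) otherwise.

| Range of $t$ | $\beta\ge$ | $d_0$ | Bound for $d\le d_0$ | Bound for $d>d_0$ |
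|---|---|---|---|---|
| $[0.58,0.70]$ | 0.56 | 0.28 | 0.403 | 0.418 |
| $[0.70,0.82]$ | 0.59 | 0.32 | 0.401 | 0.411 |
| $[0.82,1)$ | 0.66 | 0.39 | 0.402 | 0.413 |

Every bound exceeds 2/5. ∎

*Part 1.* Let $\partial_i^-r_i$ be the left derivative of revenue in the operator's own lease. Define
$$H=\sum_{i:B_i>0}(r_i-B_i\,\partial_i^-r_i).$$
Reducing an equilibrium lease is not profitable, so $\mathbb E[\partial_i^-r_i\mid B_i]\ge C_i$ when $B_i>0$. Hence $T_\pi\ge\mathbb EH$. We bound $H$ in each region.

- In the mixing region, Lemma 1 gives $H\ge\kappa(1-t-J)+\rho\kappa(X+J)=\kappa\beta\ge2/5$. At the kinks, using left derivatives only increases $H$.
- If $B>1$ and one lease is zero, then $H=1$.
- If $0<B\le1$, then $H=(B_1^2+B_2^2)/B\ge\max\{B/2,\ 2(\sqrt2-1)B_1\}$.

So $H\ge\frac25\min\{1,B\}$ always, and $H\ge2/5$ when $B_1\ge1/2$.

Let $m$ be operator 1's right marginal revenue. Increasing its lease is not profitable, so $\mathbb E[m\mid B_1]\le C_1$; at $B_1=0$ this uses Fatou's lemma. By Jensen's inequality,
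$$\mathbb E[e^{-m}\mid B_1]\ge e^{-C_1}. \tag{26}$$
If $B\le1$, then (3) gives $m\ge-\ln B$.

Now suppose that $B>1$, $B_1<1$ and $m<0$. By Lemma 1, operator 1 is the strictly smaller operator, with $y=B_1>0$. One of two cases holds.

- **(a)** $x\le\bar A(y)$. Then $t\ge X+J>1-t$, so $y=tA>A/2$.
- **(b)** $x>\bar A(y)$. By (20), $aY(a)$ has negative derivative for $a\ge0.25$. So $m<0$ forces $a<0.25$ and $y>0.85$.

In both cases $B_1>1/2$. Thus for $B_1<1/2$ we always have $\min\{1,B\}\ge e^{-m}$, and hence $H\ge\frac25e^{-m}$. Conditioning on $B_1$ and using (26) gives $T_\pi\ge\frac25e^{-C_1}$.

*Part 2.* If $C_1+C_2\ge1$, then $B\le1$ and $-\ln B\le m\le C_1$. So $T_\pi\ge B/2\ge\frac12e^{-C_1}$. If $C_1+C_2<1$, then $x<\bar A(y)$ and $m_S=C_S>0$. So $X+J<1-t$, and Lemma 3 gives $T_\pi\ge1/2$.

*Part 3.* Take the equilibrium of Appendix E, part 3, with $C=0.02$. Recall that $a\ge0.205$ and $t<0.51$. By (14) and (21),
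$$t\ge(1-\epsilon)(1-t),\qquad\text{so}\qquad1-t\le1/(2-\epsilon). \tag{27}$$

Since $v\ge w$, we have $\phi(p)\le e^{a-\min\{p,c\}}$. Hence
$$\frac1\kappa=1+\int_a^1h(1-\phi)\,dp\ge1+\int_a^c\omega e^{a-p}dp\ge e^{a-1}(1-\ln a)-0.001. \tag{28}$$
In the last step we extended the integral to 1. This adds less than 0.001, because $c>0.878$ and $\omega(0.878)<0.00815$.

Suppose that $a>0.24$. Then $\epsilon<1/12$, so (21) and (27) give $J<t/11$ and $1-t<12/23$. By (28),
$$(1-t)/s=R(a)/\kappa\ge a(1-\ln a)-0.001>0.581.$$
Thus $1/2<s<0.9$. On $[a,b]$, change variable to $\ell=\int_a^pu/w$. By (8),
$$-\frac{dS}{d\ell}=S+\frac{a(1-p)}{p^2}\le\frac1a,\qquad u\,d\nu=ve^{-\rho\ell}d\ell\ge te^{-\ell}d\ell.$$
If $b=1$, then $S(b)=0$ gives $\ell(b)\ge a$. If $b<1$, then $u/w\ge1/\rho$ gives $\ell(b)\ge(s/t)\ln(1/s)>0.18$. In either case,
$$J\ge te^{-0.18}\int_0^{0.18}\Big(1-\frac\ell{0.24}\Big)d\ell>0.093\,t>t/11,$$
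a contradiction.

So $a\le0.24$. Then $\epsilon\ge1/12$ and $R(a)<0.5132$. The right side of (28) decreases in $a$, so $\kappa<0.882$. Using $\kappa>R(a)$ and (27),
$$T_\pi=(1-\epsilon)\big[\kappa(1-t)+tR(a)\big]\le\frac{1-\epsilon}{2-\epsilon}\big[\kappa+(1-\epsilon)R(a)\big]<0.647<\tfrac23e^{-0.02}.\qquad∎$$

### G. Proof of Theorem 5

A served user's payoff equals the bandwidth it buys. Given the leases, the users' expected total payoff is therefore the expected quantity sold, $Q$. In the mixing region all users are served at prices of at most 1. Together with Proposition 1, this gives $Q\ge\min\{1,B\}$. In particular $Q\ge1$ when $B_1\ge1$.

By (26), it suffices to show that $Q\ge e^{-m}$ when $B_1<1$. This is immediate unless $B>1$ and $m<0$, which are cases (a) and (b) of Appendix F.

In those cases $y<1$. If $p>q$, sales are $y+D(p)(1-v(q))$. If $p<q$, they are at least $D(q)=y+D(q)(1-v(q))$. Since $\mathbb E[1-v(q)]=V$, we obtain $Q\ge y+V$.

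In case (a), $A<2y<2$, so $z=1-a<\ln2$. We have $Q\ge y(1+a)>e^z(1-z/2)$. By (11), $-m\le t/x-a\le e^{-z}-1+z$. It remains to check that $\ln(1-z/2)\ge e^{-z}-1$ on $[0,\ln2]$. The difference is concave and is nonnegative at both endpoints.

In case (b), $A>2$ and so $t<1/2$. By (17), $\kappa\ge9/11$. Thus $V>0.4$ and $a\ge V/e>0.14$. By (11), $m\ge a-1/3>-0.2$. Hence $Q>0.85+0.4>e^{0.2}>e^{-m}$. ∎
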